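\documentclass{siamart}
\usepackage{amsfonts,amssymb,amsopn,algorithmic}
\newsiamremark{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcJ}{\mathcal J}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcV}{\mathcal V}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Skew}{skew}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\spr}{spr}

\title{Shooting for the Riemannian logarithm: a spectral Rauch theorem and sharp local rates on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Shooting for the Riemannian logarithm}{}

\begin{document}
\maketitle

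\begin{abstract}
The derivative-free shooting method solves the geodesic endpoint problem by transporting the endpoint gap back along the current geodesic and subtracting it from the initial velocity. Its local behavior depends on the eigenvalues of the differential of the exponential map, read in a parallel frame. Rauch's theorem bounds the moduli of these eigenvalues. We ask where they lie in the complex plane.

There are three main results. (1) If the sectional curvature has absolute value at most $\kappa$ and the geodesic is shorter than $\pi/\sqrt\kappa$, then the eigenvalues lie in the disc that has Rauch's interval as a diameter. In this range, the worst local rate of shooting with exact transport occurs on a space of constant curvature.
(2) On the Stiefel manifold with the Euclidean metric, shooting with exact transport converges locally to every solution $\Delta$ of spectral norm $x<\pi$, at a rate of at most $1-\sin(x)/x$. Both the radius and the rate are sharp. Any larger rate is attained with a number of transport steps that is independent of the matrix dimensions.
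(3) For $2\le p\le n-2$, every other Riemannian metric on $St(n,p)$ in the family of H\"uper, Markina and Silva Leite has a strictly worse worst-case rate on each of these spectral balls. At short distances, the leading cause is a mismatch of connections, which one extra step removes.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Averaging or interpolating data on a Riemannian manifold $\mcM$ usually requires the {\em Riemannian logarithm}, that is, the initial velocity of a shortest geodesic between two given points. On the Stiefel manifold $St(n,p)$, no general closed formula exists \cite{WangLim}, so the logarithm is computed by iteration.

One of the simplest iterations is {\em derivative-free shooting} \cite[Section 6.5]{SK}, \cite{Bryner}. One follows the geodesic with the current velocity $v$, measures by how much it misses the target, transports this gap back to the starting point and subtracts it from $v$. Zimmermann and H\"uper \cite{ZH} turned this scheme into the {\em $p$-shooting method}, which applies to the one-parameter family of Stiefel metrics of \cite{HML}. In their experiments, the method converges at distances up to $5\pi$, far beyond the injectivity radius, and it needs the fewest iterations exactly at the Euclidean metric. They conjecture that the dependence on the metric is related to curvature.

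With exact parallel transport $P_v$, the error of the shooting method propagates to first order by the matrix $I-J$, where
\[
  J=P_v^{-1}\circ D\Exp(v).
\]
Rauch's comparison theorem bounds the singular values of $J$. On a symmetric space, $J$ is symmetric and little more is needed. In general, $J$ is not normal, and the singular values do not decide convergence. This leads to the following question.
\begin{quote}
``Do curvature bounds confine the eigenvalues of $J$, and how far does the shooting method reach as a consequence?''
\end{quote}

\paragraph{Original contributions}
All convergence statements in this work are local: they concern starting values near a solution.
\begin{itemize}
\item We prove a spectral version of Rauch's theorem (\Cref{thm:rauch}). If the Jacobi operator of the geodesic lies between $\kappa_-\ge-\pi^2$ and $\kappa_+<\pi^2$, then the spectrum of $J$ lies in the disc spanned by the two Rauch bounds. In particular, for sectional curvature in $[0,\kappa]$, shooting with exact transport converges locally for all geodesics shorter than $\pi/\sqrt\kappa$ (\Cref{cor:general}).
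\item For the Euclidean Stiefel metric and velocities with $\|\Delta\|_2\le x<\pi$, we obtain the rate $1-\sin(x)/x$, which is sharp for $n\geq p+2$. It holds for exact transport and, up to any tolerance, for a number of time steps that does not depend on $n$ and $p$ (\Cref{thm:euclid}). The condition is on the spectral norm. It thus covers the whole injectivity ball and, for $n\ge 2p$, geodesics of any length below $\pi\sqrt p$.
\item For $2\le p\le n-2$, we show that every other metric of the family has a strictly larger worst-case rate on these spectral balls. Under the canonical metric, a logarithm of length $0.75\pi$ can be an unstable fixed point for every number of time steps (\Cref{thm:other}).
\item We determine the leading term of the rate at short distances (\Cref{prop:short}). It is not a curvature term, and \Cref{alg:corrected} removes it.
\end{itemize}

\paragraph{Related work}
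Local linear convergence is known for the matrix-algebraic Stiefel logarithm \cite{Z17,ZH,MZM}. Newton-type shooting is studied in \cite{Sutti}. We are not aware of a convergence theorem for the derivative-free method of \cite{Bryner,ZH}.

The closest geometric results are the Jacobi field estimates of Kaul \cite{Kaul} and of Buser and Karcher \cite[\S 6]{BK}; see \cite{Lezcano} for their use in optimization. Estimates of this type bound the {\em norm} of the deviation of $J$ from a multiple of the identity. In the form \eqref{eq:classical} below, they give convergence up to about $0.85\pi/\sqrt\kappa$ for curvature in $[0,\kappa]$. Combined with our \Cref{lem:curv}, they give it up to $\|\Delta\|_2\approx0.76\pi$ on the Euclidean Stiefel manifold. We reach the optimal constant $\pi$ in both cases, with the optimal rate. The new idea is to read the argument of an eigenvalue of $J$ as a geometric phase. We bound this phase with two known tools: the isoholonomic inequality \cite{Montgomery,HS} and the determinant formula for Sturm--Liouville operators \cite{LS}.

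For the Stiefel metrics, curvature and parallel transport were computed by Nguyen \cite{NguyenCurv,NguyenPar}. Zimmermann and Stoye \cite{ZScurv} proved that the sectional curvature lies in $[-\frac12,1]$ for the Euclidean metric and in $[0,\frac54]$ for the canonical metric. The injectivity radius is $\pi$ in the first case \cite{ZSinj} and at least $0.894\pi$ in the second \cite{ZScurv}; see also \cite{AM}.

\paragraph{Notational specifics}
For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The symbol $\|\cdot\|_2$ denotes the spectral norm of a matrix or linear operator, $\spr$ the spectral radius, and $|\cdot|$ the Euclidean norm on $\C^N$. We write $\sym(A)$ and $\Skew(A)$ for the symmetric and skew-symmetric parts of $A$, and $\sinc x=\sin(x)/x$.

For $\kappa\in\R$, let $s_\kappa$ solve $s_\kappa''+\kappa s_\kappa=0$ with $s_\kappa(0)=0$, $s_\kappa'(0)=1$, and set
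\[
 s(\kappa):=s_\kappa(1)=\sinc\sqrt\kappa=\prod_{j\ge1}\Bigl(1-\frac{\kappa}{\pi^2j^2}\Bigr).
\]
On $(-\infty,\pi^2]$, each factor is nonnegative, decreasing and affine, so $s$ is decreasing and convex there.

The closed disc in $\C$ with diameter $[a,b]\subset\R$ is denoted by $\D[a,b]$. Let $0<a\le b$ and $|\varphi|\le\pi$. Rewriting $r^2-(a+b)r\cos\varphi+ab\le0$ shows that $re^{i\varphi}\in\D[a,b]$ if and only if
\begin{equation}
\label{eq:disc}
 a\le r\le b\quad\text{and}\quad
 \tan^2\frac\varphi2\le\tau_{a,b}(r):=\frac{r-a}{r+a}\cdot\frac{b-r}{b+r}.
\end{equation}

Let $v$ be a fixed point of a map $\Phi$. The {\em local rate} of $\Phi$ at $v$ is the infimum of all $q\in(0,1)$ for which there is a constant $C$ with
\[
 \|\Phi^k(v')-v\|\le Cq^k\|v'-v\|\quad\text{for all $k\in\N$ and all $v'$ in a neighborhood of $v$}.
\]
If there is no such $q$, the rate is $1$. If $\Phi$ is differentiable at $v$, the rate equals $\min\{1,\spr D\Phi(v)\}$.

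\section{The Stiefel manifold}
\label{sec:Stiefel}
This section fixes the setting for \Cref{sec:rates}. For background, see \cite{EAS,ZH}.

Let $1\le p<n$ and $St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\}$. The orthogonal projection onto the tangent space $T_U$ is $\Pi_U(W)=W-U\sym(U^TW)$. All constructions below commute with left multiplication by orthogonal matrices. We therefore use the base point $E=\left(\begin{smallmatrix}I_p\\0\end{smallmatrix}\right)$ and write $\Pi=\Pi_E$. Tangent vectors at $E$ are written as $\Delta=(A,B)$ or $V=(a,b)$. The first entry is the skew-symmetric upper $p\times p$ block and the second entry is the lower block.

\subsection*{The family of metrics}
The Riemannian metrics of \cite{HML} are given at $E$ by
\[
 \|\Delta\|_\beta^2=\beta\|A\|^2+\|B\|^2,\qquad\beta>0.
\]
The parameter $\alpha>-1$ of \cite{HML,ZH} corresponds to $\beta=\frac1{2(\alpha+1)}$. The Euclidean metric is $\beta=1$ and the canonical metric is $\beta=\frac12$. With $\Delta=(A,B)$ we associate
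\[
 X=\begin{pmatrix}2\beta A&-B^T\\B&0\end{pmatrix},\qquad
 L(W)=XW+(1-2\beta)WA,\qquad K=\Pi L\Pi .
\]
The operators $L$ and $K$ on $\R^{n\times p}$ are skew-adjoint. By \cite[Section 3.1]{ZH}, the geodesic with initial velocity $\Delta$ is
\begin{equation}
\label{eq:geo}
 U(t)=\Exp(t\Delta)=e^{tX}Ee^{t(1-2\beta)A}=e^{tL}E .
\end{equation}
The maps $e^{tL}$ are isometries for every metric of the family, and $\Pi_{U(t)}=e^{tL}\Pi e^{-tL}$.

By \cite[eq.~(3.1)]{NguyenCurv}, the covariant derivative of a field $V$ along a curve $U$ is $V'+\Gamma_U(U',V)$, where
\[
 \Gamma_U(W,V)=U\sym(W^TV)+(1-\beta)(I-UU^T)(WV^T+VW^T)U .
\]
The tangential part of $\Gamma$ is the difference between the connections of the $\beta$-metric and of the Euclidean metric. At $E$, it reads
\begin{equation}
\label{eq:C}
 \Pi\,\Gamma_E(\Delta,V)=-\mcC V,\qquad \mcC(a,b):=(1-\beta)\,(0,\;Ba+bA).
\end{equation}

\subsection*{The shooting method}
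Fix a target $\widetilde U$ and a number $m\in\N$ of subintervals. One iteration of \cite[Algorithm 1]{ZH} is the map
\begin{equation}
\label{eq:Phi}
 \Phi_m(\Delta)=\Delta-\frac{\|G\|}{\|\mcT_mG\|}\,\mcT_mG,\qquad G=\Exp(\Delta)-\widetilde U,
\end{equation}
with the approximate transport
\[
 \mcT_m=\Pi_{U(0)}\Pi_{U(1/m)}\cdots\Pi_{U(1)}=\bigl(\Pi e^{L/m}\Pi\bigr)^me^{-L}.
\]
If $\mcT_mG=0$, there is no update. The variants called ``two steps'' and ``four steps'' in \cite{ZH} are $m=1$ and $m=3$. The $p$-shooting method \cite[Algorithm 2]{ZH} runs the same iteration on an invariant subspace, so upper bounds on the rate carry over to it.

Since $L$ and $K$ are skew-adjoint, Taylor's formula gives $\|\Pi e^{L/m}\Pi-e^{K/m}\Pi\|_2\le\|L\|_2^2/m^2$. Both operators are contractions, and a telescoping sum yields
\begin{equation}
\label{eq:zeno}
 \|\mcT_m-\mcT_\infty\|_2\le\frac{\|L\|_2^2}{m},\qquad\mcT_\infty:=e^K\Pi e^{-L}.
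\end{equation}
We use \eqref{eq:Phi} for $m=\infty$ as well. For $V\in T_E$, the derivative of the field $e^{tL}e^{-tK}V$ is normal to $T_{U(t)}$. Hence $\mcT_\infty$ acts on $T_{U(1)}$ as the backward parallel transport of the {\em Euclidean} metric, whatever the value of $\beta$.

For $\Delta\in T_E$ and $m\in\N\cup\{\infty\}$, we denote by $\rho_m(\Delta)$ the local rate of $\Phi_m$ at $\Delta$ for the target $\widetilde U=\Exp(\Delta)$.

\section{The spectrum of the differential of the exponential map}
\label{sec:spectrum}
This section applies to all Riemannian manifolds. Consider a geodesic $\gamma:[0,1]\to\mcM$ with $\dot\gamma(0)=v$. In a parallel orthonormal frame, $J=P_v^{-1}D\Exp(v)$ equals $Y(1)$, where
\begin{equation}
\label{eq:jacobi}
 Y''+R(t)Y=0,\qquad Y(0)=0,\quad Y'(0)=I,
\end{equation}
and $R(t)$ is the matrix of the Jacobi operator $R(\cdot,\dot\gamma)\dot\gamma$.

Fix $\kappa_-\le\kappa_+<\pi^2$. Let $\mcJ(\kappa_-,\kappa_+)$ be the set of all matrices $J=Y(1)$, of any size $N$, that arise from a continuous, real symmetric $R$ with $\kappa_-I\le R(t)\le\kappa_+I$. Put
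\[
 \smin=s(\kappa_+),\quad\smax=s(\kappa_-),\quad c=\tfrac12(\kappa_++\kappa_-),\quad\mu=\tfrac12(\kappa_+-\kappa_-).
\]
If $v$ is an eigenvector of $J$, then the direction of the complex Jacobi field $Y(t)v$ returns to $v$ up to a phase factor. We first bound the length of the path of directions, and then bound the phase by this length.

\subsection{Reduction to a scalar equation}
Unrolling the cone over a Jacobi field onto the plane gives a solution of a scalar equation with a complex potential.

\begin{lemma}
\label{lem:scalar}
Let $v\in\C^N$ be a unit vector and $y=Yv$. Then $y\ne0$ on $(0,1]$, and $u=y/|y|$ extends to a $C^1$ curve on $[0,1]$ with $u(0)=v$ and $u^*u'=0$. The function
\[
 z(t)=|y(t)|\exp\Bigl(i\int_0^t|u'|\Bigr)
\]
solves $z''+Qz=0$, $z(0)=0$, $z'(0)=1$, for a measurable $Q:[0,1]\to\D[\kappa_-,\kappa_+]$.
\end{lemma}
\begin{proof}
If $y(t_0)=0$ with $0<t_0\le1$, then $\int_0^{t_0}|y'|^2\le\kappa_+\int_0^{t_0}|y|^2$, which contradicts Wirtinger's inequality. The curve $y(t)/t$ is $C^1$ on $[0,1]$ with value $v$ at $0$, so the same holds for $u$. As $R$ is Hermitian, $\operatorname{Im}(y^*y')$ is constant and hence zero. This gives $u^*u'=0$.

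On $(0,1]$, set $r=|y|$, $\omega=|u'|$ and $w=r^2u'$. Split $Ru=qu+e$ with $q=u^*Ru\in\R$ and $u^*e=0$. We have $y''=r''u+w'/r$, and differentiating $u^*w=0$ gives $u^*w'=-r^2\omega^2$. Thus $y''=-Ry$ is equivalent to
\[
 r''-r\omega^2=-qr,\qquad w'=-r^2\omega^2u-r^2e .
\]
Since $w$ is orthogonal to $u$, the locally Lipschitz function $|w|=r^2\omega$ satisfies $|(r^2\omega)'|\le r^2|e|$ almost everywhere. Differentiating $z$ twice gives
\[
 z''=-Qz,\qquad Q=q-i\,(r^2\omega)'/r^2 .
\]
Finally, $|Q-c|^2\le(q-c)^2+|e|^2=|(R-cI)u|^2\le\mu^2$. The initial values follow from $y(t)/t\to v$ and $y'(t)\to v$ for $t\to0$.
\end{proof}

\subsection{A product formula}
For constant $Q$, the value $z(1)$ is given by Euler's product for the sine. The next lemma shows that a variable potential has the same effect as choosing a separate constant from the disc in each factor.

\begin{lemma}
\label{lem:product}
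Let $Q:[0,1]\to\D[\kappa_-,\kappa_+]$ be measurable, and let $z''+Qz=0$, $z(0)=0$, $z'(0)=1$. Then $z\neq0$ on $(0,1]$, and there are $q_1,q_2,\ldots\in\D[\kappa_-,\kappa_+]$ with
\[
 \log z(1)=\sum_{j\ge1}\log\Bigl(1-\frac{q_j}{\pi^2j^2}\Bigr).
\]
The logarithms on the right are principal. On the left, we take the continuous branch of $\log(z(t)/t)$ that vanishes at $t=0$.
\end{lemma}
\begin{proof}
Since $\operatorname{Re}Q\le\kappa_+<\pi^2$, Wirtinger's inequality again shows $z\ne0$ on $(0,1]$.

{\em Step 1: $z(1)$ as a determinant.} This step is classical \cite{LS}; we recall the argument. Let $e_j(t)=\sqrt2\sin(j\pi t)$ and
\[
 Q_\nu=\Bigl(\int_0^1Qe_ie_j\Bigr)_{i,j\le\nu},\quad H_\nu=\operatorname{diag}(\pi^2j^2)_{j\le\nu},\quad d_\nu=\det(I-H_\nu^{-1}Q_\nu).
\]
The kernels $\mathcal G_\nu(t,t')=\sum_{j\le\nu}e_j(t)e_j(t')/(\pi^2j^2)$ converge uniformly to $\mathcal G(t,t')=\min(t,t')-tt'$. Fredholm's series reads
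\[
 d_\nu=\sum_{k\ge0}(-1)^k\int_{t_1<\dots<t_k}\det\bigl(\mathcal G_\nu(t_i,t_j)\bigr)\,Q(t_1)\cdots Q(t_k)\,dt .
\]
By Hadamard's inequality, we may pass to the limit term by term, uniformly over all admissible $Q$. Now $\det(\mathcal G(t_i,t_j))=t_1(t_2-t_1)\cdots(t_k-t_{k-1})(1-t_k)$. So the limit is the Picard series of $z(t)=t-\int_0^t(t-t')Q(t')z(t')\,dt'$ at $t=1$. Hence $d_\nu\to z(1)$, uniformly in $Q$.

{\em Step 2: the pivots.} We have $\|Q_\nu-cI\|_2\le\mu$. Let $Q^{(j)}$ and $H^{(j)}$ be the trailing principal submatrices with indices $j,\ldots,\nu$. Then $\|Q^{(j)}-cI\|_2\le\mu<\pi^2-c$, so $S^{(j)}=H^{(j)}-Q^{(j)}$ is invertible. Put $\delta_j=\det S^{(j)}/\det S^{(j+1)}$, where the empty determinant is $1$. By Cramer's rule, there is a vector $x=(1,x_{j+1},\ldots,x_\nu)^T$ with $S^{(j)}x=(\delta_j,0,\ldots,0)^T$. Therefore
\[
 |\pi^2j^2-\delta_j-c|^2+\sum_{i>j}(\pi^2i^2-c)^2|x_i|^2=|(Q^{(j)}-cI)x|^2\le\mu^2\Bigl(1+\sum_{i>j}|x_i|^2\Bigr).
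\]
Since $\pi^2i^2-c>\mu$, the number $q_j^\nu:=\pi^2j^2-\delta_j$ lies in $\D[\kappa_-,\kappa_+]$. By construction,
\[
 d_\nu=\exp\Sigma_\nu,\qquad\Sigma_\nu:=\sum_{j\le\nu}\log\Bigl(1-\frac{q_j^\nu}{\pi^2j^2}\Bigr).
\]

{\em Step 3: the branch.} Replace $Q$ by $(1-\theta)c+\theta Q$ with $\theta\in[0,1]$. All factors $1-q_j^\nu/(\pi^2j^2)$ lie in the open right half-plane, so $\Sigma_\nu-\log z(1)$ is continuous in $\theta$. It is real at $\theta=0$, and its exponential tends to $1$ uniformly in $\theta$. Hence it tends to $0$. Choose a subsequence along which each $q_j^\nu$ converges to some $q_j$. The terms of $\Sigma_\nu$ are $\mathcal O(j^{-2})$ uniformly in $\nu$, and the claim follows.
\end{proof}

The two lemmas give a bound on the total rotation of a Jacobi field that stays finite as $\kappa_+\to\pi^2$.

\begin{proposition}
\label{prop:length}
Let $-\pi^2\le\kappa_-\le\kappa_+<\pi^2$. In the setting of \Cref{lem:scalar}, let $r=|Jv|$ and $\ell=\int_0^1|u'|$. Then $\smin\le r\le\smax$ and
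\[
 \ell^2\le\min\{4.96,\;17.23\,\tau\},\qquad\tau=\tau_{\smin,\smax}(r).
\]
\end{proposition}
\begin{proof}
By \Cref{lem:scalar,lem:product}, $\log r+i\ell=\sum_j\log\zeta_j$ with
\[
 \zeta_j\in\D[a_j,b_j],\qquad a_j=1-\frac{\kappa_+}{\pi^2j^2},\quad b_j=1-\frac{\kappa_-}{\pi^2j^2}.
\]
The numbers $\xi_j=\log(|\zeta_j|/a_j)$ and $\eta_j=\log(b_j/|\zeta_j|)$ are nonnegative. Their sums are $\xi=\log(r/\smin)$ and $\eta=\log(\smax/r)$. This gives Rauch's bounds on $r$, and $\tau=\tanh\frac\xi2\tanh\frac\eta2$. By \eqref{eq:disc},
\[
 |\arg\zeta_j|\le2\tan\frac{|\arg\zeta_j|}2\le2\sqrt{\tanh\tfrac{\xi_j}2\tanh\tfrac{\eta_j}2}\le\sqrt{\xi_j\eta_j}.
\]
In particular, $|\arg\zeta_1|\le\min\{\frac\pi2,2\sqrt\tau\}$. Let $\xi'$ and $\eta'$ be the sums over $j\ge2$. By the Cauchy--Schwarz inequality, $\sum_{j\ge2}|\arg\zeta_j|\le\sqrt{\xi'\eta'}$. Moreover,
\[
 \xi'+\eta'\le\sum_{j\ge2}\log\frac{j^2+1}{j^2-1}=\log\frac{\sinh\pi}\pi<1.31 .
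\]
Thus $\sqrt{\xi'\eta'}\le0.655$. The inequality $t\le(2+t^2/6)\tanh(t/2)$ for $t\geq 0$ also gives
\[
 \sqrt{\xi'\eta'}\le\Bigl(2+\frac{\xi'^2+\eta'^2}{12}\Bigr)\sqrt\tau\le2.15\sqrt\tau .
\]
Altogether, $\ell\le\min\{2.226,\,4.15\sqrt\tau\}$.
\end{proof}

\subsection{A spectral Rauch theorem}
The next lemma is the isoholonomic inequality, see \cite{Montgomery} and \cite[eq.~(41)]{HS}. We include a short proof.

\begin{lemma}
\label{lem:iso}
Let $u$ be a piecewise $C^1$ curve of length $\ell$ in the unit sphere of $\C^N$ with $u^*u'=0$. If $u$ runs from $v$ to $e^{i\varphi}v$ with $|\varphi|\le\pi$, then $|\varphi|(2\pi-|\varphi|)\le\ell^2$.
\end{lemma}
\begin{proof}
After complex conjugation, we may assume $\varphi\ge0$. Parametrize $u$ on $[0,1]$ with constant speed and expand $u(t)=\sum_{k\in\mathbb Z}c_ke^{i\nu_kt}$, where $\nu_k=\varphi+2\pi k$. Parseval's identity gives $\sum|c_k|^2=1$, $\sum\nu_k|c_k|^2=0$ and $\sum\nu_k^2|c_k|^2=\ell^2$. Now sum the inequalities $(\nu_k-\varphi)(\nu_k-\varphi+2\pi)\ge0$ with the weights $|c_k|^2$.
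\end{proof}

To obtain constants that are independent of the dimension, we need slightly more than eigenvalues. Call $\lambda\in\C$ an {\em approximate eigenvalue} of a set of square matrices if $|J_kv_k-\lambda v_k|\to0$ for some matrices $J_k$ from the set and some unit vectors $v_k$. The sizes of the $J_k$ may vary.

\begin{theorem}
\label{thm:rauch}
Let $-\pi^2\le\kappa_-\le\kappa_+<\pi^2$. Let $\lambda=re^{i\varphi}$, $|\varphi|\le\pi$, be an eigenvalue of a matrix in $\mcJ(\kappa_-,\kappa_+)$, or an approximate eigenvalue of this set. Then
\[
 \lambda\in\D[\smin,\smax].
\]
More precisely, $\smin\le r\le\smax$ and
\begin{equation}
\label{eq:lens}
 \tan\frac{|\varphi|}2\le\min\Bigl\{\frac12,\ \frac74\,\tau\Bigr\},\qquad\tau=\tau_{\smin,\smax}(r).
\end{equation}
\end{theorem}
\begin{proof}
Put $\psi=|\varphi|$. If $Jv=\lambda v$, then the curve $u$ of \Cref{lem:scalar} runs from $v$ to $e^{i\varphi}v$. \Cref{prop:length,lem:iso} give $\smin\le r\le\smax$ and
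\begin{equation}
\label{eq:phase}
 \psi(2\pi-\psi)\le\min\{4.96,\;17.23\,\tau\}.
\end{equation}
For an approximate eigenvalue, we have $|J_kv_k|\to r$, so $\smin\le r\le\smax$ and $|u_k(1)-e^{i\varphi}v_k|\to0$. Let $\varphi_k=\arg(v_k^*u_k(1))$, and extend $u_k$ by the short great circle arc from $u_k(1)$ to $e^{i\varphi_k}v_k$. The endpoints of this arc have a real inner product, so the arc satisfies $u^*u'=0$. Its length tends to $0$, and $e^{i\varphi_k}\to e^{i\varphi}$. Thus \eqref{eq:phase} follows in the limit.

Let $\psi_0=2\arctan\frac12=0.9272\ldots$, so that $\psi_0(2\pi-\psi_0)>4.96$. Then \eqref{eq:phase} gives $\psi\le\psi_0$. The function $\psi(2\pi-\psi)/\tan(\psi/2)$ is decreasing, and hence at least $9.92$ on $(0,\psi_0]$. It follows that $\tan(\psi/2)\le17.23\,\tau/9.92\le\frac74\tau$, which proves \eqref{eq:lens}. Multiplying the two bounds in \eqref{eq:lens} gives $\tan^2(\varphi/2)\le\frac78\tau$. By \eqref{eq:disc}, $\lambda$ lies in the disc.
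\end{proof}

Constant multiples of the identity for $R$ produce every point of $[\smin,\smax]$ as an eigenvalue. Hence no smaller disc is possible.

\begin{remark}[Some restriction on $\kappa_-$ is needed]
Let $P_1,P_2,P_3$ be the orthogonal projections onto three lines in $\R^2$ at the angles $0,\frac\pi3,\frac{2\pi}3$. Let $R=-k^2P_j$ on the $j$th third of $[0,1]$. Multiplying the three transfer matrices gives $J=\frac{e^k}{2k}P_3P_2P_1+\mathcal O(e^{2k/3})$. Since $\tr(P_3P_2P_1)=-\frac18$, the matrix $J$ has an eigenvalue with negative real part for large $k$, although $R\le0$. This persists when $R$ is smoothed. We do not claim that $-\pi^2$ is the best threshold.
\end{remark}

\subsection{Shooting on general manifolds}
Let $\mcM$ be complete, and let $v_*$ be the initial velocity of a geodesic of length $d$ that reaches the target at time $1$. Let $\Xi$ be a smooth vector field near the target that vanishes there and whose derivative there is the identity. Examples are the negative logarithm of the target and, for an embedded manifold, the projected difference vector. Shooting with exact transport and step size $h>0$ is the iteration
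\begin{equation}
\label{eq:general}
 v\mapsto v-h\,P_v^{-1}\,\Xi(\Exp v).
\end{equation}

\begin{corollary}
\label{cor:general}
Suppose that the sectional curvature along the geodesic lies in $[\delta,\kappa]$, where $-\pi^2\le\delta d^2\le0\le\kappa d^2<\pi^2$. Then the local rate of \eqref{eq:general} at $v_*$ is at most
\[
 \max\bigl\{|1-h\,s(\kappa d^2)|,\ |1-h\,s(\delta d^2)|\bigr\}.
\]
If this number is below $1$, it is attained on a surface of constant curvature $\delta$ or $\kappa$. In particular, for $\delta=0$ and $h=1$, the rate is at most $1-\sinc(\sqrt\kappa\,d)<1$.
\end{corollary}
\begin{proof}
The derivative of \eqref{eq:general} at $v_*$ is $I-hJ$ with $J\in\mcJ(\delta d^2,\kappa d^2)$. On $\D[\smin,\smax]$, the function $|1-h\lambda|$ is largest at $\smin$ or at $\smax$. On a surface of constant curvature $k$, the eigenvalues of $J$ are $1$ and $s(kd^2)$.
\end{proof}

The step size $h=2/(\smin+\smax)$ thus gives a rate of at most $(\smax-\smin)/(\smax+\smin)$, exactly as if $J$ were symmetric and positive definite.

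\section{Convergence rates on the Stiefel manifold}
\label{sec:rates}
We return to the iteration \eqref{eq:Phi}. Because of the rescaling, $\Phi_m$ need not be differentiable at a solution. The next lemma serves as a substitute. For $\Delta\in T_E$, define
\[
 M:=\mcT_\infty D\Exp(\Delta):T_E\to T_E .
\]
For $\beta=1$, this is the operator $J$ of \Cref{sec:spectrum}.

\begin{lemma}
\label{lem:first}
Let $\widetilde U=\Exp(\Delta)$ and $m\in\N\cup\{\infty\}$. Then
\[
 \|\Phi_m(\Delta+V)-\Delta-(I-M)V\|\le\frac{2\|L\|_2^2\|M\|_2}{m}\,\|V\|+\mathcal O(\|V\|^2).
\]
\end{lemma}
\begin{proof}
At $\Delta+V$, the gap is $G=D\Exp(\Delta)V+\mathcal O(\|V\|^2)$. Since $\mcT_\infty$ is isometric on $T_{U(1)}$, we have $\|G\|=\|MV\|+\mathcal O(\|V\|^2)$. By \eqref{eq:zeno},
\[
 \|\mcT_mG-MV\|\le\frac{\|L\|_2^2}m\|MV\|+\mathcal O(\|V\|^2).
\]
The rescaling changes $\mcT_mG$ by at most $\|G\|-\|\mcT_mG\|$, which obeys the same bound.
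\end{proof}

Lower bounds come from subspaces that the projections leave untouched.

\begin{lemma}
\label{lem:lower}
Let $\mcV$ be a subspace that is contained in $T_{U(t)}$ for all $t\in[0,1]$ and is invariant under $D\Exp(\Delta)$. If $\lambda$ is an eigenvalue of $D\Exp(\Delta)|_\mcV$, then $\rho_m(\Delta)\ge\min\{1,|1-\lambda|\}$ for all $m\in\N\cup\{\infty\}$.
\end{lemma}
\begin{proof}
Let $V\in\mcV$. At a point $\Delta+\epsilon V+o(\epsilon)$, both $G$ and $\mcT_mG$ equal $\epsilon D\Exp(\Delta)V+o(\epsilon)$. By induction, $\Phi_m^k(\Delta+\epsilon V)=\Delta+\epsilon(I-D\Exp(\Delta))^kV+o(\epsilon)$. Every admissible $q$ in the definition of the rate thus satisfies $\|(I-D\Exp(\Delta))^kV\|\le Cq^k\|V\|$ for all $k$, so $q\geq|1-\lambda|$.
\end{proof}

\subsection{The Euclidean metric}
\label{sec:euclid}
Throughout this subsection, $\beta=1$. The first part of the next lemma is a spectral-norm version of the curvature bounds of \cite{ZScurv}. It does not suffice on its own, because $s(-\pi^2/2)>2$: with constant curvature $-\frac12$, shooting would fail shortly before the distance $\pi$. The second part says that a parallel field cannot stay in a direction of extreme negative curvature.

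\begin{lemma}
\label{lem:curv}
Let $\|\Delta\|_2\le x$. Let $V(t)$ be a parallel unit field along $U(t)=\Exp(t\Delta)$, and put $f(t)=\langle R(t)V(t),V(t)\rangle+x^2/2$.
\begin{enumerate}
\item[(a)] It holds that $-x^2/2\le\langle RV,V\rangle\le x^2$.
\item[(b)] If $x\ge3$, then $\int_0^1f(t)\sin(\pi t)\,dt\ge0.3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $D=U'(t)$. By \eqref{eq:geo}, $U^TD=A$ and $\|D\|_2\le x$. Introduce
\[
 N=D^TV,\quad Z=VD^T,\quad Z_s=\sym(Z),\quad Z_k=\Skew(Z),\quad\epsilon=\sqrt{x^2-\|N\|^2}.
\]
Since $\tr N^2=\tr Z^2=\|Z_s\|^2-\|Z_k\|^2$, we have
\begin{equation}
\label{eq:symN}
\begin{aligned}
 2\|\sym N\|^2&=x^2-\epsilon^2+\|Z_s\|^2-\|Z_k\|^2,\\
 2\|\Skew N\|^2&=x^2-\epsilon^2-\|Z_s\|^2+\|Z_k\|^2.
\end{aligned}
\end{equation}

(a) The second fundamental form is $(V,W)\mapsto-U\sym(V^TW)$. The Gauss equation gives $\langle RV,V\rangle=\|Z\|^2-\|\sym N\|^2\le x^2$. With \eqref{eq:symN}, we obtain
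\begin{equation}
\label{eq:f}
 f=\tfrac12\epsilon^2+\tfrac12\|Z_s\|^2+\tfrac32\|Z_k\|^2\ge0 .
\end{equation}

(b) Let $a=U^TV$, which is skew-symmetric, and let $g=\langle a,N\rangle$. We claim that
\begin{equation}
\label{eq:virial}
 g^2\le f,\qquad g'\ge\tfrac12x^2-2f .
\end{equation}
Note that $Z^TU=-Da$ and $ZU=-VA$. Let $V_\perp$, $S_\perp$ and $K_\perp$ be the images of $V$, $Z_sU$ and $Z_kU$ under $I-UU^T$. The block structure of symmetric and skew-symmetric matrices gives
\begin{equation}
\label{eq:blocks}
\begin{aligned}
 &2\|S_\perp\|^2\le\|Z_sU\|^2+\|S_\perp\|^2\le\|Z_s\|^2,\\
 &2\|K_\perp\|^2\le\|Z_kU\|^2+\|K_\perp\|^2\le\|Z_k\|^2,\qquad
 \langle Z_sU,Z_kU\rangle=\langle S_\perp,K_\perp\rangle .
\end{aligned}
\end{equation}
As $A$ is skew-symmetric, $\langle Aa,a\rangle=0$ and $\langle V_\perp A,V_\perp\rangle=0$. Hence
\[
 g=\langle Da,V\rangle=\langle Da,V_\perp\rangle=\langle K_\perp-S_\perp,V_\perp\rangle,\qquad
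 0=\langle ZU,V_\perp\rangle=\langle K_\perp+S_\perp,V_\perp\rangle .
\]
So $\|S_\perp\|$ and $\|K_\perp\|$ are both at least $|g|/2$. By \eqref{eq:f} and \eqref{eq:blocks}, $f\ge\frac14g^2+\frac34g^2$. This is the first claim in \eqref{eq:virial}.

The equations for the geodesic and the parallel field are $D'=-UD^TD$ and $V'=-U\sym N$. They give $a'=\Skew N$ and $N'=-D^TDa+A\sym N$. Therefore
\[
 g'=\|\Skew N\|^2+\tfrac12\langle a,AN\rangle-\Bigl(\|Da\|^2-\tfrac12\langle a,AN^T\rangle\Bigr).
\]
We estimate the three terms in turn. By \eqref{eq:symN} and \eqref{eq:f},
\[
 \|\Skew N\|^2=\tfrac12x^2-f+2\|Z_k\|^2 .
\]
The matrix $H=x^2I-DD^T$ satisfies $0\le H\le x^2I$ and $\langle V,HV\rangle=\epsilon^2$. Thus
\[
 \langle a,AN\rangle=\langle Ua,DD^TV\rangle=x^2\|a\|^2-\langle Ua,HV\rangle\ge x^2\|a\|^2-x\|a\|\epsilon\ge-\tfrac14\epsilon^2 .
\]
Finally, $\langle a,AN^T\rangle=\langle Da,VA\rangle=\langle Z^TU,ZU\rangle$. By \eqref{eq:blocks}, the bracket equals
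\begin{align*}
 \tfrac12\|Z_sU\|^2-2\langle S_\perp,K_\perp\rangle+\tfrac32\|Z_kU\|^2
 &\le\tfrac12\bigl(\|Z_sU\|^2+\|S_\perp\|^2\bigr)+2\bigl(\|Z_kU\|^2+\|K_\perp\|^2\bigr)\\
 &\le\tfrac12\|Z_s\|^2+2\|Z_k\|^2 .
\end{align*}
Together, $g'\ge\frac12x^2-f-\frac18\epsilon^2-\frac12\|Z_s\|^2\ge\frac12x^2-2f$. This proves \eqref{eq:virial}.

Let $\mathcal E=\int_0^1f\sin(\pi t)\,dt$. Multiply the second inequality in \eqref{eq:virial} by $\sin^2(\pi t)$ and integrate by parts. The Cauchy--Schwarz inequality gives
\[
 \frac{x^2}4\le2\mathcal E+2\pi\int_0^1\sqrt f\,\sin(\pi t)\,|\cos(\pi t)|\,dt\le2\mathcal E+\sqrt{\frac{8\pi}3\mathcal E}.
\]
For $\mathcal E\le0.3$, the right-hand side is less than $2.19<\frac94$.
\end{proof}

\begin{lemma}
\label{lem:norm}
If $3\le x<\pi$ and $\|\Delta\|_2\le x$, then $\|J\|_2\le s(-x^2/2)-0.06$.
\end{lemma}
\begin{proof}
Take $\kappa_-=-x^2/2$ and $\kappa_+=x^2$, so that $c=x^2/4$ and $\mu=3x^2/4$. With $F=cI-R$, we have $\|F\|_2\le\mu$, and \eqref{eq:jacobi} becomes
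\[
 Y(t)=s_c(t)I+\int_0^ts_c(t-t')F(t')Y(t')\,dt'.
\]
Since $s_c\ge0$ on $[0,1]$, each term of the Picard series is bounded in norm by the corresponding term for $F=\mu I$. The latter series sums to $\smax$ at $t=1$. This gives the classical estimate
\begin{equation}
\label{eq:classical}
 \|J-s(c)I\|_2\le\smax-s(c).
\end{equation}
We keep one more term. Put $w(t)=s_c(t)s_c(1-t)$ and
\[
 J_1=s(c)I+\int_0^1wF,\qquad\sigma=s(c)+\mu\int_0^1w .
\]
Then $\|J-J_1\|_2\le\smax-\sigma$. The matrix $J_1$ is symmetric, and its Rayleigh quotients are $\sigma-\int_0^1wf$ with $f$ as in \Cref{lem:curv}.

From $c\le\pi^2/4$ we get $s_c(t)\ge\frac2\pi\sin\frac{\pi t}2$ and hence $w(t)\ge\frac2{\pi^2}\sin(\pi t)$. By \Cref{lem:curv}(b), the eigenvalues of $J_1$ are at most $\sigma-0.6/\pi^2<\sigma-0.06$. They are at least $2s(c)-\sigma\ge\frac4\pi-\sigma$. Thus $\|J_1\|_2\le\sigma-0.06$, and the claim follows.
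\end{proof}

\begin{theorem}
\label{thm:euclid}
Consider the Euclidean metric, and let $0<x<\pi$.
\begin{enumerate}
\item[(a)] If $\|\Delta\|_2\le x$, then $\rho_\infty(\Delta)\le1-\sinc x$.
\item[(b)] For every $q>1-\sinc x$, there is a number $m_0$, depending only on $x$ and $q$, such that $\rho_m(\Delta)\le q$ for all $m\ge m_0$, all $n>p$ and all $\Delta$ with $\|\Delta\|_2\le x$.
\item[(c)] If $n\ge p+2$, there is a $\Delta$ with $\|\Delta\|_2=\|\Delta\|=x$ and $\rho_m(\Delta)\ge1-\sinc x$ for all $m\in\N\cup\{\infty\}$. This also holds for $x=\pi$, where the rate is $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the set of all operators $J$ that belong to some $n>p$ and some $\Delta$ with $\|\Delta\|_2\le x$. By \Cref{lem:curv}(a), $\mathcal K\subset\mcJ(-x^2/2,x^2)$. So \Cref{thm:rauch} applies with $\smin=\sinc x$ and $\smax=s(-x^2/2)$. Put $s_*=2-\smin$. We show that every approximate eigenvalue $\lambda=re^{i\varphi}$ of $\mathcal K$ satisfies
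\begin{equation}
\label{eq:goal}
 \lambda\in\D[\smin,s_*],\qquad\text{that is,}\qquad|1-\lambda|\le1-\sinc x .
\end{equation}

If $\smax\le s_*$, this follows from \Cref{thm:rauch}. Suppose that $\smax>s_*$. The function $\kappa\mapsto s(\kappa)+s(-\kappa/2)$ is convex on $[0,\pi^2]$. Its values at $0$, $9$ and $\pi^2$ are $2$, $1.985\ldots$ and $2.050\ldots$. Hence $x>3$, $s_*>1.95$ and $\smax-s_*\le0.052$. By \Cref{lem:norm}, $y:=\smax-r\ge0.06$. Therefore $r<s_*$, and with $\tau=\tau_{\smin,\smax}(r)$,
\[
 \tau_{\smin,s_*}(r)\ge\Bigl(1-\frac{0.052}y\Bigr)\tau .
\]
We distinguish two cases.
\begin{itemize}
\item If $y\ge\frac12$, then \eqref{eq:lens} gives $\tan^2(\varphi/2)\le\frac78\tau\le(1-0.052/y)\tau$.
\item If $0.06\le y\le\frac12$, then $\tau\le y/(2\smax-y)\le y/3.4$. Now \eqref{eq:lens} gives $\tan^2(\varphi/2)\le\frac{49}{16}\tau^2\le y\tau$. Moreover $y\le1-0.052/y$, because $y(1-y)\ge0.0564$.
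\end{itemize}
In both cases, \eqref{eq:goal} follows from \eqref{eq:disc}.

(a) By \Cref{lem:first}, $D\Phi_\infty(\Delta)=I-J$. Apply \eqref{eq:goal}.

(b) We may assume $q<1$. Choose $q'$ with $1-\sinc x<q'<q$. The resolvents of the operators $I-J$, $J\in\mathcal K$, are uniformly bounded on the circle $|\zeta|=q'$. Otherwise, by compactness of the circle, there would be an approximate eigenvalue with $|1-\lambda|=q'$. Cauchy's integral formula gives a constant $C=C(x,q')$ with $\|(I-J)^k\|_2\le Cq'^k$ for all $J\in\mathcal K$ and $k\geq0$.

The norm $\|V\|_*=\sup_{k\geq0}q'^{-k}\|(I-J)^kV\|$ satisfies $\|V\|\le\|V\|_*\le C\|V\|$ and $\|(I-J)V\|_*\le q'\|V\|_*$. Since $X=\Delta E^T-E\Delta^T$, we have $\|L\|_2\le3x$. Also, $\|J\|_2\le\smax<2.1$. \Cref{lem:first} yields
\[
 \|\Phi_m(\Delta+V)-\Delta\|_*\le\Bigl(q'+\frac{38\,Cx^2}m+\mathcal O(\|V\|)\Bigr)\|V\|_* .
\]
So any $m_0>38\,Cx^2/(q-q')$ has the required property.

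(c) Let $\Delta=x\,e_{p+1}e_1^T$ and $V=e_{p+2}e_1^T$, with coordinate vectors $e_j$. For velocities in the span of $\Delta$ and $V$, only the first column of $U(t)$ moves, and it follows a great circle. Hence $D\Exp(\Delta)V=\sinc(x)V$. The vector $V$ is tangent at every $U(t)$, so \Cref{lem:lower} applies.
\end{proof}

\begin{remark}[Inner time steps are necessary]
Take $\Delta$ from part (c) with $\frac\pi2<x<\pi$, and let $m=1$. For small $\epsilon$, the map $\Phi_1$ sends $(x+\epsilon)e_{p+1}e_1^T$ to $(x+\epsilon+2\sin\frac\epsilon2)e_{p+1}e_1^T$. The error is roughly doubled, because a single projection reverses the direction of the gap. Thus $m_0=1$ is impossible for $x>\frac\pi2$ and $q<1$.
\end{remark}

\subsection{The dependence on the metric}
\label{sec:other}
We now let $\beta>0$ be arbitrary and start with short geodesics.

\begin{proposition}
\label{prop:short}
Let $\Delta=(A,B)$. Then, uniformly in $m\in\N\cup\{\infty\}$,
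\[
 \rho_m(\epsilon\Delta)=\epsilon\,|1-\beta|\,\|A\|_2+o(\epsilon)\qquad(\epsilon\downarrow0).
\]
For $\beta=1$, the rate is $\mathcal O(\epsilon^2)$.
\end{proposition}
\begin{proof}
Let $L$, $K$ and $\mcC$ be the operators of $\Delta$, and let $M$ belong to $\epsilon\Delta$. The geodesic equation gives $D\Exp(\epsilon\Delta)V=V-\epsilon\Gamma_E(\Delta,V)+\mathcal O(\epsilon^2)$. On $T_E$, we have $e^{\epsilon K}\Pi e^{-\epsilon L}=I+\mathcal O(\epsilon^2)$. By \eqref{eq:C},
\begin{equation}
\label{eq:Mexp}
 M=I+\epsilon\,\mcC+\mathcal O(\epsilon^2).
\end{equation}
By \Cref{lem:first}, a sufficiently small error $V$ is mapped to $-\epsilon\,\mcC V+\mathcal O(\epsilon^2\|V\|)$, with a constant that is independent of $m$. For $\beta=1$, we have $\mcC=0$, and the last claim follows.

The operator $\mcC$ is block triangular with spectral radius $\sigma=|1-\beta|\|A\|_2$. A norm adapted to $\mcC$ gives $\rho_m(\epsilon\Delta)\le\epsilon\sigma+o(\epsilon)$. For the converse, let $\sigma>0$. Split $T_E=\mcV_1\oplus\mcV_2$ into the invariant subspaces for the eigenvalues of modulus $\sigma$ and of smaller modulus. For small $\eta>0$, there are norms with $|\mcC V_1|_1\ge(\sigma-\eta)|V_1|_1$ and $|\mcC V_2|_2\le(\sigma-3\eta)|V_2|_2$. For small $\epsilon$, the remainder is at most $\epsilon\eta$ times the error in the norm $\max\{|V_1|_1,|V_2|_2\}$. The cone $|V_2|_2\le|V_1|_1$ is then invariant near $0$, and on this cone each step multiplies the norm by at least $\epsilon(\sigma-2\eta)$.
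\end{proof}

In the parameter of \cite{ZH}, $|1-\beta|=\frac{|2\alpha+1|}{2(\alpha+1)}$. For $A\ne0$, the leading term thus has a corner at $\alpha=-\frac12$, where it vanishes. It arises because the geodesic belongs to the $\beta$-metric while the projections realize the Euclidean connection. The next theorem shows that, in the worst case, the Euclidean metric keeps its lead on every spectral ball of radius less than $\pi$.

\begin{theorem}
\label{thm:other}
Let $2\le p\le n-2$.
\begin{enumerate}
\item[(a)] For every $\beta\ne1$ and $0<x<\pi$, there is a $\Delta$ with $\|\Delta\|_2\le x$ and
\[
 \inf_{m\in\N\cup\{\infty\}}\rho_m(\Delta)>1-\sinc x .
\]
Hence $\beta=1$ is the unique minimizer of $\sup_{\|\Delta\|_2\le x}\rho_\infty(\Delta)$.
\item[(b)] Let $\beta=\frac12$, and let $\theta_*\approx0.742\pi$ be the solution of $\tan(\theta/2)=\theta$ in $(0,\pi)$. For every $\theta\in(\theta_*,\pi)$, there is a $\Delta$ of canonical length $\theta$ that is an unstable fixed point of $\Phi_m$ for every $m\in\N\cup\{\infty\}$.
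\end{enumerate}
\end{theorem}
\begin{proof}
We use pairs $(A,B)$ that are supported in their leading $2\times2$ blocks. For a target reached by such a pair, the iteration preserves this structure. So it suffices to treat $St(4,2)$. Let $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. We compute two examples.

{\em Example 1: $\Delta=(\theta\Omega,0)$.} The matrices $(0,b)$ are tangent at every $U(t)$. By \eqref{eq:geo}, $D\Exp(\Delta)(0,b)=(0,b\Lambda)$, where
\[
 \Lambda=\int_0^1e^{2\beta t\theta\Omega}dt\;e^{(1-2\beta)\theta\Omega}=\sinc(\beta\theta)\,e^{(1-\beta)\theta\Omega}.
\]
\Cref{lem:lower} applies with
\begin{equation}
\label{eq:lambda1}
 \lambda_1=\sinc(\beta\theta)\,e^{i(1-\beta)\theta}.
\end{equation}

{\em Example 2: $\Delta=(0,xI_2)$.} The matrices $(a\Omega,b\Omega)$ with $a,b\in\R$ are tangent at every $U(t)$. The corresponding variation of $X=x\,\Omega\otimes I_2$ is
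\[
 \beta a\,I_2\otimes\Omega+\begin{pmatrix}\beta a&b\\b&-\beta a\end{pmatrix}\otimes\Omega .
\]
The first summand commutes with $X$ and the second anticommutes with $X$. The derivative of the matrix exponential multiplies them by $e^X$ and by $\sinc x$, respectively. Including the factor $e^{(1-2\beta)A}$, we find that $D\Exp(\Delta)$ acts as
\[
 \begin{pmatrix}a\\b\end{pmatrix}\mapsto\sinc x\begin{pmatrix}\beta a\\b\end{pmatrix}+(1-\beta)\,a\begin{pmatrix}\cos x\\\sin x\end{pmatrix}.
\]
\Cref{lem:lower} applies with $\lambda_2=\beta\sinc x+(1-\beta)\cos x$.

(a) For $\beta<1$, we have $\lambda_2<\sinc x$, because $\cos x<\sinc x$ on $(0,\pi)$. For $\beta>1$, take $\theta=\min\{x,\pi/\beta\}$. Then $x<\beta\theta\le\pi$, so $|\lambda_1|<\sinc x$. The last claim follows with \Cref{thm:euclid}(a).

(b) Take Example 1, which has canonical length $\theta$. The condition $|1-\lambda_1|>1$ is equivalent to $\sinc\frac\theta2>2\cos\frac\theta2$, that is, to $\theta>\theta_*$.

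Let $F(A',B')$ be the lower block of $\mcT_mG$ at the point $(A',B')$. The function $F$ is smooth and vanishes for $B'=0$. Hence $F=B'\Lambda+o(\|B'\|)$ as $(A',B')\to\Delta$. Since $\|B'-B'\Lambda\|=|1-\lambda_1|\,\|B'\|$, there is an $\eta>0$ such that $\|B'-F\|\ge(1+\eta)\|B'\|$ in a neighborhood of $\Delta$.

Let $B'\ne0$, so that $F\ne0$. The new lower block is $B'-\nu F$ with $\nu=\|G\|/\|\mcT_mG\|\ge1$. The convex function $\nu\mapsto\|B'-\nu F\|$ is larger at $1$ than at $0$, so it is increasing for $\nu\geq 1$. Thus the lower block grows by a factor of at least $1+\eta$ in each step. Every orbit that starts in the neighborhood with $B'\ne0$ leaves it.
\end{proof}

For $\theta<0.894\pi$, the vector $\Delta$ in (b) lies within the injectivity radius and is the Riemannian logarithm of its endpoint. The statement concerns stability: for this symmetric target, the initial guess of \cite{ZH} happens to have $B'=0$. However, $\spr(I-M)>1$ is an open condition, so $\rho_\infty=1$ on a whole neighborhood of $\Delta$.

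\subsection{A corrected {\em p}-shooting method}
By \eqref{eq:C}, the parallel fields of the $\beta$-metric along $U(t)$ are $e^{tL}e^{-t(K-\mcC)}V$, in agreement with \cite{NguyenPar}. This suggests the modified iteration
\[
 \widehat\Phi_m(\Delta)=\Delta-\widehat\mcT_mG,\qquad
 \widehat\mcT_m=\Bigl(\bigl(I-\tfrac1m\mcC\bigr)\Pi e^{L/m}\Pi\Bigr)^me^{-L}.
\]
For $n\ge2p$, \Cref{alg:corrected} carries it out in the reduced coordinates of \cite{ZH}. One iteration needs two matrix exponentials and $\mathcal O(mp^3)$ further operations. The correction is step 7.

\begin{algorithm}
\caption{One iteration of $p$-shooting with corrected transport}
\label{alg:corrected}
\begin{algorithmic}[1]
\REQUIRE{reduced target $\widetilde U\in St(2p,p)$, current factors $A,B\in\R^{p\times p}$, $\beta>0$, $m\in\N$}
\STATE{$E_1\leftarrow e^{X/m}$, \quad $E_2\leftarrow e^{(1-2\beta)A/m}$}
\STATE{$W\leftarrow E-(E_1^T)^m\,\widetilde U\,(E_2^T)^m$}\hfill\COMMENT{gap in the moving frame}
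\STATE{$W\leftarrow\Pi(W)$}\hfill\COMMENT{skew-symmetrize the upper block}
\FOR{$j=1,\ldots,m$}
\STATE{$W\leftarrow\Pi(E_1WE_2)$}
\STATE{let $a$, $b$ be the upper and lower blocks of $W$}
\STATE{$W\leftarrow\bigl(a,\ b-\frac{1-\beta}m(Ba+bA)\bigr)$}\hfill\COMMENT{connection correction}
\ENDFOR
\ENSURE{$(A,B)-W$}
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:corrected}
Let $\widehat\rho_m(\Delta)$ be the local rate of $\widehat\Phi_m$ at a solution $\Delta$.
\begin{enumerate}
\item[(a)] For every $\beta>0$ and $m\in\N$, it holds that $\widehat\rho_m(\epsilon\Delta)=\mathcal O(\epsilon^2)$.
\item[(b)] Let $\beta=\frac12$ and $\kappa=\min\{\frac54\|\Delta\|_{1/2}^2,\ \|X\|_2^2+\frac32\|B\|_2^2\}$. If $\kappa<\pi^2$, then
\[
 \lim_{m\to\infty}\widehat\rho_m(\Delta)\le1-\sinc\sqrt\kappa<1 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The map $\widehat\Phi_m$ is smooth, with derivative $I-\widehat\mcT_mD\Exp(\Delta)$ at the solution.

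(a) The expansion that led to \eqref{eq:Mexp} is equally valid for $\mcT_m$. At $\epsilon\Delta$, we have $\widehat\mcT_m=\mcT_m-\epsilon\,\mcC\Pi+\mathcal O(\epsilon^2)$, so the first-order terms cancel.

(b) By the Lie product formula, $\widehat\mcT_m\to e^{K-\mcC}\Pi e^{-L}$. So the derivative tends to $I-J$, with $J$ as in \Cref{sec:spectrum}. Let $X_V$ be the matrix that is formed from $V=(a,b)$ in the same way as $X$ from $\Delta$. O'Neill's formula for the canonical metric (cf.\ \cite[eq.~(3.8)]{NguyenCurv}) reads
\[
 \langle RV,V\rangle_{1/2}=\tfrac18\|XX_V-X_VX\|^2+\tfrac38\|bB^T-Bb^T\|^2 .
\]
Since $\|X_V\|^2=2\|V\|_{1/2}^2$, this lies between $0$ and $(\|X\|_2^2+\frac32\|B\|_2^2)\|V\|_{1/2}^2$. The sectional curvature is at most $\frac54$ by \cite{ZScurv}. Both bounds hold along the whole geodesic, because the maps $e^{tL}$ are isometries. Thus $J\in\mcJ(0,\kappa)$, and \Cref{thm:rauch} applies.
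\end{proof}

In the example of \Cref{thm:other}(b), $\kappa=\theta^2<\pi^2$. With enough time steps, the correction therefore turns each of these unstable fixed points into an attracting one. \Cref{tab:rates} evaluates the formulas.

\begin{table}[ht]
\centering
\begin{small}
\begin{tabular}{l|ccccc}
\hline
$\theta$ & $0.1\pi$ & $0.25\pi$ & $0.5\pi$ & $0.75\pi$ & $0.85\pi$\\
\hline
$|1-\lambda_1|$ from \eqref{eq:lambda1}, $\beta=\frac12$ & 0.157 & 0.386 & 0.733 & 1.007 & 1.091\\
$1-\sinc\theta$ & 0.016 & 0.100 & 0.363 & 0.700 & 0.830\\
\hline
\end{tabular}
\end{small}
\caption{Rounded values of the bounds for $\Delta=(\theta\Omega,0)$. The first row, capped at $1$, is a lower bound on the rate of the original method under the canonical metric, for every $m$. The second row is an upper bound for $m\to\infty$, both for the original method under the Euclidean metric and for \Cref{alg:corrected} under the canonical metric.}
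\label{tab:rates}
\end{table}

\section{Discussions}
\label{sec:conclusions}
The results give a rigorous counterpart to the two observations of \cite{ZH} recalled in the introduction. First, for the Euclidean metric and sufficiently many time steps, a bound on $\|\Delta\|_2$ guarantees local convergence. A long geodesic is therefore harmless if its velocity is spread over many singular values.

Second, the Euclidean metric is the best choice for the original method, in the senses of \Cref{prop:short,thm:other}. The suggestion of \cite{ZH} that this metric is the least curved one is true in the following form. For $\Delta=(0,xI_2)$, the formula \cite[eq.~(3.8)]{NguyenCurv} gives the Rayleigh quotients $(4-3\beta)x^2$ and $\beta x^2$ of the Jacobi operator at $(0,\Omega)$ and $(\Omega,0)$. In view of \Cref{lem:curv}(a), for $2\le p\le n-2$ the bound $\|R\|_2\le\|\Delta\|_2^2$ holds for all $\Delta$ if and only if $\beta=1$. At short distances and for $A\ne0$, however, curvature is not what separates the metrics. It enters at second order, whereas the mismatch of connections enters at first order.

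Several questions remain open. We have not estimated the basins of attraction, so convergence from the initial guess of \cite{ZH} is not proved. The number $m_0$ in \Cref{thm:euclid}(b) comes from a compactness argument and is not explicit. Finally, \Cref{alg:corrected} has been analyzed here, but not tested numerically.

\end{document}
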